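# Stationary Equilibria for All Rewards: A Converse for Stochastic Games with Independent Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-reward stochastic games in which each player observes only its own local state. If the local chains are independent, a stationary Nash equilibrium (NE) exists whatever the rewards are. We determine all irreducible dynamics with this property. A stationary NE exists for every choice of rewards if and only if the occupancy measures are those of independent controlled chains run on a common state-dependent clock. Equivalently, no player can change its stationary beliefs by changing its own policy. The condition can be tested in polynomial time, and for two players it is already forced by zero-sum rewards. We also characterize the dynamics whose games always have a stationary equilibrium against history-dependent deviations. If deviators remember their states and actions, the stationary payoffs must be exactly those of an independent-chain game. If they also remember their payoffs, the states must be i.i.d. Finally, we prove a quantitative converse and extend decentralized learning of coarse correlated equilibria to the whole class, which includes strongly coupled congestion models.

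## 1 Introduction

In many multi-agent systems, each agent sees only its own state and acts through a stationary rule. Before asking whether such agents can learn an equilibrium, one needs to know that an equilibrium exists. This is a real concern, because a stationary policy forgets the past. When part of the state is hidden, best responses need not form a convex set, and the usual fixed-point argument fails.

A standard remedy is to assume that the players control *independent* chains and interact only through rewards. Stationary equilibria then exist (Altman et al., 2008), and the game reduces to a multilinear virtual game over local occupancy measures. Etesami (2026) uses this reduction to obtain fully online decentralized learning. The motivating systems, however, are rarely exactly independent. Energy users share the weather, transmitters share a channel, and robots slow each other down. This raises a question: *which dynamics guarantee a stationary equilibrium for all rewards?*

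We show that independence is necessary up to a change of clock. The proof has two parts. First, if a player can influence its own beliefs, we offer it a bet on the hidden state and let one opponent take the other side. The resulting game has no stationary equilibrium. Second, if no player can influence its beliefs, the effects of the players on the stationary distribution must multiply. This produces a set of independent chains, even when none are visible in the transition kernel.

### 1.1 Related Work

Independent chains have been studied for equilibrium existence (Altman et al., 2008) and for decentralized learning (Etesami, 2022, 2026; Qin and Etesami, 2023; Jordan and Kamgarpour, 2026). All of these works assume independence. We know of no earlier necessary condition on the dynamics in this setting.

Several of our ingredients have precedents. Nayyar et al. (2012) assume strategy-independent common-information beliefs in order to construct equilibria of finite-horizon games. Wichardt (2008) shows by example that imperfect recall can destroy equilibria, and our betting game exploits the same nonconvexity. Müller and Montúfar (2022) describe the nonconvex occupancy sets of memoryless policies for one agent. The local model fitted by a memoryless agent appears in Singh et al. (1994). Our self-confirming profiles are a variant of the equilibria of Dudebout and Shamma (2012) and Fershtman and Pakes (2012).

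The closest converse in spirit is that of Chen and Peng (2025), who characterize when the value function of a fixed policy decomposes additively. Their result concerns policy evaluation and does not address equilibria. Product-form distributions are classical in queueing theory (Kelly, 1979), where balanced service rates characterize insensitivity (Whittle, 1985; Bonald and Proutière, 2002). Here they arise from a strategic requirement.

### 1.2 Contributions

- We prove that stationary equilibria exist for all rewards exactly when the dynamics have product form (Theorem 1). The converse uses only the given players, states and actions.
- We solve the same problem for two classes of history-dependent deviations (Theorems 2 and 3).
- We bound the equilibrium gap in terms of the players' influence on their beliefs (Theorem 4), and extend decentralized learning to all product-form dynamics (Theorem 5).

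### 1.3 Organization

Sections 2 and 3 give the model and preliminaries. Section 4 proves the main theorem, Section 5 treats history-dependent deviations, and Section 6 treats approximation and learning. Section 7 gives applications. Lemmas are proved in the appendices.

**Notation.** We write $\|\cdot\|_{\rm TV}$ for total variation distance and $\operatorname{sp}(h)=\max h-\min h$. The letter $C$ denotes a sufficiently large universal constant.

## 2 Problem Formulation

There are $n\ge2$ players. Player $i$ has a finite state space $\mathcal S_i$ and a finite action set $\mathcal A_i$ with $|\mathcal A_i|\ge2$. Put $\mathcal S=\prod_i\mathcal S_i$ and $\mathcal A=\prod_i\mathcal A_i$. The joint state evolves according to an arbitrary kernel $P(s'\mid s,a)$, and player $i$ receives $r_i(s,a)\in\mathbb R$. Independent chains are the case $P=\prod_iP_i(s_i'\mid s_i,a_i)$.

A stationary policy $\pi_i(a_i\mid s_i)$ depends only on the current local state. A stationary profile $\pi$ induces a transition matrix $P^\pi$ on $\mathcal S$.

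**Assumption 1.** $P^\pi$ is irreducible for every stationary profile $\pi$.

This is assumed throughout, and it holds for the ergodic independent chains of Etesami (2026). The stationary distribution $\nu^\pi$ is a smooth function of $\pi$, so $\underline\nu:=\min_{\pi,s}\nu^\pi(s)>0$. Its marginals are denoted by $\nu_i^\pi$. Define

$$\rho^\pi(s,a)=\nu^\pi(s)\prod_i\pi_i(a_i\mid s_i),\qquad V_i(\pi)=\langle\rho^\pi,r_i\rangle .$$

Up to scaling, $\rho^\pi$ is the only vector of the form $\mu(s)\prod_i\pi_i(a_i\mid s_i)$ that satisfies the *flow equations*

$$\sum_a\rho(s',a)=\sum_{s,a}\rho(s,a)P(s'\mid s,a)\qquad\forall s'. \tag{1}$$

A stationary profile is a *stationary $\epsilon$-NE* if no player gains more than $\epsilon$ by switching to another stationary policy. The case $\epsilon=0$ is a stationary NE.

## 3 Preliminaries on Product Form, Beliefs, and Fitted Models

### 3.1 Product Form

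A local kernel $Q_i(x'\mid x,\alpha)$ on $\mathcal S_i$ is *irreducible* if every stationary policy induces an irreducible chain. Write $w_i^{\pi_i}$ for the stationary distribution and $u_i^{\pi_i}(x,\alpha)=w_i^{\pi_i}(x)\pi_i(\alpha\mid x)$ for the occupancy measure. We use two standard facts about Markov decision processes (MDPs) with irreducible kernels (Puterman, 1994, Chapter 8).

- **(M1)** The occupancy measures form the polytope of distributions satisfying the flow equations of $Q_i$. Its vertices come from deterministic policies.
- **(M2)** The optimal stationary policies are those supported on maximizers of the optimality equation, so they form a nonempty convex set. They are also optimal among history-dependent policies.

**Definition 1.** $P$ has *product form* if there are irreducible local kernels $Q_i$ and a function $\Phi:\mathcal S\to(0,\infty)$ such that, for every $\pi$,

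$$\rho^\pi(s,a)=\frac{\Phi(s)}{Z(\pi)}\prod_iu_i^{\pi_i}(s_i,a_i), \tag{2}$$

where $Z(\pi)$ is the normalizing constant.

To interpret (2), make each $Q_i$ lazy, which leaves its occupancy measures unchanged. Run these chains independently, but let the whole system advance only with probability $(\min\Phi)/\Phi(s)$ at each step. The resulting occupancy measures are exactly (2). Thus $\Phi$ describes a common state-dependent clock, and every choice of $\Phi$ and $(Q_i)$ occurs.

### 3.2 Beliefs and Fitted Models

The *belief* of player $i$ at local state $x$ is $b_i^\pi(s_{-i}\mid x)=\nu^\pi(x,s_{-i})/\nu_i^\pi(x)$. Define

$$T_i^\pi(s'\mid x,\alpha)=\sum_{s_{-i},a_{-i}}b_i^\pi(s_{-i}\mid x)\,\pi_{-i}(a_{-i}\mid s_{-i})\,P\big(s'\mid(x,s_{-i}),(\alpha,a_{-i})\big).$$

Let $\hat P_i^\pi(s_i'\mid x,\alpha)$ be the $s_i'$-marginal of $T_i^\pi$, and let $\hat r_i^\pi(x,\alpha)$ be the same average of $r_i$. The *fitted model* $(\hat P_i^\pi,\hat r_i^\pi)$ is the MDP suggested by the player's own data. Write $U_i^\pi(\pi_i')$ for the average reward of $\pi_i'$ in it. Call $\pi$ *self-confirming* if every $\pi_i$ maximizes $U_i^\pi$.

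**Lemma 1.** *The kernel $\hat P_i^\pi$ is irreducible. Its stationary distribution under $\pi_i$ is $\nu_i^\pi$, and $U_i^\pi(\pi_i)=V_i(\pi)$. A self-confirming profile always exists.*

## 4 Characterization of Stationary Equilibrium Existence

### 4.1 From Invariant Beliefs to Independent Chains

The first lemma recovers the independent chains. Its hypothesis concerns deterministic profiles only, which is what allows a single opponent to enforce it.

**Lemma 2.** *Suppose that for every $i$ and every deterministic $d_{-i}$, the beliefs $b_i^{(d_i,d_{-i})}$ are the same for all deterministic $d_i$. Fix any deterministic profile $e$. Then (2) holds for all stationary profiles, with*

$$Q_i=\hat P_i^e,\qquad \Phi(s)=\frac{\nu^e(s)}{\prod_i\nu_i^e(s_i)}. \tag{3}$$

### 4.2 A Betting Game

Fix players $i\ne j$, a deterministic $d_{-i}$, a state $y\in\mathcal S_j$ and an action $\alpha^*\ne d_j(y)$. For $q\in[0,1]$, let $\sigma^q$ agree with $d_{-i}$, except that $j$ plays $\alpha^*$ at $y$ with probability $q$. We call $(\sigma^q)_{q\in[0,1]}$ an *edge*.

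Also fix $x\in\mathcal S_i$, a surjection $\chi:\mathcal A_i\to\{-1,1\}$, a function $f:\mathcal S_{-i}\to[-1,1]$, and numbers $q_0\in(0,1)$ and $0<\theta<\underline\nu\min\{q_0,1-q_0\}$. The *betting game* has rewards

$$\begin{aligned}r_i=-r_j={}&\mathbf 1\{s_i=x\}\chi(a_i)\Big[\theta f(s_{-i})+\mathbf 1\{s_j=y\}\big(\mathbf 1\{a_j=\alpha^*\}-q_0\big)\Big]\\&+\mathbf 1\{a_j\ne d_j(s_j),\ (s_j,a_j)\ne(y,\alpha^*)\},\end{aligned}$$

and $r_k=\mathbf 1\{a_k=d_k(s_k)\}$ for $k\ne i,j$. Put $m(\pi_i)=\sum_\alpha\pi_i(\alpha\mid x)\chi(\alpha)$. For $\pi=(\pi_i,\sigma^q)$ and $b=b_i^\pi(\cdot\mid x)$, we have

$$V_i(\pi)=\nu_i^\pi(x)\,m(\pi_i)\,B(\pi_i,q),\qquad B(\pi_i,q)=\theta\langle b,f\rangle+b(s_j=y)\,(q-q_0). \tag{4}$$

Note that $b(s_j=y)\ge\underline\nu$.

**Lemma 3.** *Every stationary NE $\pi$ of the betting game satisfies $V_i(\pi)=0$ and $\pi_{-i}=\sigma^q$ for some $q$.*

### 4.3 The Main Theorem

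**Theorem 1.** *The following are equivalent.*

1. *For all rewards, a stationary NE exists.*
2. *For all rewards, every self-confirming profile is a stationary NE.*
3. *For every $i$, the beliefs $b_i^\pi$ do not depend on $\pi_i$.*
4. *$P$ has product form.*

*If these conditions fail, some rewards admit no stationary $\epsilon$-NE for some $\epsilon>0$. For $n=2$, these rewards can be chosen zero-sum.*

**Proof.** *(4 ⇒ 3)* By (2), $b_i^\pi(\cdot\mid x)$ is proportional to $\Phi(x,s_{-i})\prod_{k\ne i}w_k^{\pi_k}(s_k)$.

*(3 ⇒ 2)* The fitted model of player $i$ does not depend on $\pi_i$. Lemma 1 therefore gives

$$U_i^\pi(\pi_i')=U_i^{(\pi_i',\pi_{-i})}(\pi_i')=V_i(\pi_i',\pi_{-i}).$$

*(2 ⇒ 1)* Self-confirming profiles exist by Lemma 1.

*(1 ⇒ 4)* Suppose $P$ does not have product form. By Lemma 2, there are $i$, $x$, a deterministic $d_{-i}$, and deterministic policies $d^+,d^-$ of player $i$ that give different beliefs at $x$ against $d_{-i}$.

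We may assume $d^+(x)\ne d^-(x)$. Otherwise, take a third deterministic policy with another action at $x$. Its belief differs from at least one of the first two, and we use that pair.

Choose $\chi$ with $\chi(d^\pm(x))=\pm1$. Since the two beliefs differ, an indicator minus a constant gives an $f$ whose mean is positive under the belief of $d^+$ and negative under that of $d^-$. Choose any edge starting at $d_{-i}$. By continuity, there is $q_0\in(0,1/2)$ such that both strict signs persist against $\sigma^q$ for all $q\le2q_0$.

Consider the corresponding betting game and apply (4).

- If $q\le q_0$, then $B(d^-,q)<0$, so $d^-$ earns a positive payoff.
- If $q_0\le q\le2q_0$, then $B(d^+,q)>0$, so $d^+$ earns a positive payoff.
- If $q\ge2q_0$, then $B(d^+,q)\ge-\theta+\underline\nu q_0>0$, with the same conclusion.

Thus zero is never the best-response payoff against $\sigma^q$. By Lemma 3, there is no stationary NE. The largest deviation gain is continuous on the compact set of profiles, so its minimum is positive. For $n=2$, the betting game is zero-sum. ∎

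**Remark 1.** The condition can be tested in time polynomial in the size of the table $P$. Compute (3) from one deterministic profile. Product form holds exactly when $\Phi\prod_iu_i$ satisfies (1) for all occupancy measures $u_i$ of $Q_i$. These span the solution space of the local flow equations, because that space contains a strictly positive vector. By multilinearity, it suffices to check at most $|\mathcal S||\mathcal A|$ products of basis vectors.

## 5 Equilibria Against History-Dependent Deviations

A *local-history policy* may use the player's own past states and actions. A *payoff-history policy* may also use its past rewards, which is the information available in Etesami (2026). A stationary profile $\pi$ is an equilibrium *against* such a class if, when $s^0\sim\nu^\pi$, no deviation in the class raises the limit superior of the deviator's expected average reward.

For local histories, the relevant condition is

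$$T_i^\pi(s'\mid z,\alpha)=\hat P_i^\pi(s_i'\mid z,\alpha)\,b_i^\pi(s_{-i}'\mid s_i')\qquad\forall z,\alpha,s'. \tag{5}$$

This is a controlled version of the intertwining relation of Rogers and Pitman (1981). It says that, given its current state, a player learns nothing more from its previous state and action. As in Section 4, it suffices to verify the condition on a small family of profiles.

**Lemma 4.** *Suppose $P$ has product form, normalized as in (3). Suppose (5) holds for every $i$ whenever $\pi_{-i}$ is an interior point of an edge. Then (5) holds for all $i$ and $\pi$. Moreover, $Z\equiv1$ and $\nu_i^\pi=w_i^{\pi_i}$.*

**Theorem 2.** *A stationary equilibrium against local-history policies exists for all rewards if and only if (5) holds for all $i$ and $\pi$. In that case,*

$$V_i(\pi)=\sum_{s,a}\Phi(s)r_i(s,a)\prod_ku_k^{\pi_k}(s_k,a_k). \tag{6}$$

*Hence the stationary payoffs are exactly those of the game with independent chains $Q_k$ and rewards $\Phi r_i$.*

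**Proof.** Assume (5), and let $\pi$ be self-confirming. Under any local-history deviation of player $i$, induction using (5) shows that the law of $s_{-i}^t$ given its history is $b_i^\pi(\cdot\mid s_i^t)$. The deviation therefore earns the same expected rewards as in the fitted model. By (M2), it is not profitable.

Conversely, assume existence for all rewards. Theorem 1 applies, so neither side of (5) depends on $\pi_i$. By Lemma 4, it suffices to prove (5) at $\pi_{-i}=\sigma^{q_0}$ for every edge and every $q_0\in(0,1)$.

Suppose it fails for some $z,\alpha$ and some $s'$ with $s_i'=x$. Then the local transition $(z,\alpha,x)$ has positive probability, and the law $b'$ of $s_{-i}'$ after it differs from the belief $b$ at $x$. Choose $f$ with $\langle b,f\rangle=0<\langle b',f\rangle$, and consider the betting game.

The belief at $x$ is a Lipschitz function of $q$ alone. Hence, for small $\theta$, the factor $B$ in (4) is independent of $\pi_i$ and nonzero whenever $q\ne q_0$. At any such $q$, player $i$ can earn a positive payoff. By Lemma 3, every stationary NE therefore has $\pi_{-i}=\sigma^{q_0}$ and $V_i=0$.

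Take a fully mixed $\bar\pi_i$ with $m(\bar\pi_i)=0$. Let player $i$ follow it, except that immediately after a transition $(z,\alpha,x)$ it switches with probability $\delta<1$ to an action with $\chi=1$. The triples $(s^{t-1},a^{t-1},s^t)$ form an irreducible chain on a set that does not depend on $\delta$. Writing $\mathbb E_\delta$ for its stationary expectation, the deviation earns

$$\delta\theta\,\mathbb E_\delta\big[\mathbf 1\{(s_i^{t-1},a_i^{t-1},s_i^t)=(z,\alpha,x)\}\,f(s_{-i}^t)\big].$$

The expectation is continuous in $\delta$ and positive at $\delta=0$. A small $\delta>0$ thus gives a profitable deviation, a contradiction. Finally, (6) follows from $Z\equiv1$. ∎

Altman et al. (2008) exclude payoff-history policies because payoffs may reveal the opponents' states. The next theorem identifies exactly when this exclusion can be dropped.

**Theorem 3.** *A stationary equilibrium against payoff-history policies exists for all rewards if and only if $P(\cdot\mid s,a)$ does not depend on $(s,a)$.*

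**Proof.** If the joint states are i.i.d., the past is uninformative and actions do not affect future states. A stationary NE exists by Theorem 1 and withstands all deviations.

Conversely, assume existence for all rewards, so that Theorem 1 applies. Fix a deterministic profile $d$ and a state $s$. We claim that conditioning $P(\cdot\mid s,d(s))$ on any possible event $\{s_i'=x\}$ gives $b_i^d(\cdot\mid x)$.

If not, choose $f$ with positive mean under the first law and zero mean under the second. Set $r_k=\mathbf 1\{a_k=d_k(s_k)\}$ for $k\ne i$, which forces $d_{-i}$. Set $r_i=\mathbf 1\{s_i=x\}\chi(a_i)f(s_{-i})$. Every stationary policy of player $i$ then earns zero.

Use the deviation from the previous proof, now triggered by $(s^{t-1},a^{t-1},s_i^t)=(s,d(s),x)$. It earns some $g>0$. Perturb $r_i$ by less than $g/2$ so that all its entries are distinct. The deviation remains profitable, and its trigger can now be read from the last payoff and the current state. This contradiction proves the claim.

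It follows that $P(s'\mid s,d(s))/\nu^d(s')$ is a function of $s_i'$ alone, for each $i$. It is therefore constant, so $P(\cdot\mid s,d(s))=\nu^d$ for all $s$.

Finally, changing $d_i$ at one local state does not change $\nu^d$. If $|\mathcal S_i|\ge2$, evaluate the last identity at another local state. If $|\mathcal S_i|=1$, use condition 3 of Theorem 1. Hence $\nu^d$ is independent of $d$, and every pair $(s,a)$ equals $(s,d(s))$ for some $d$. ∎

**Remark 2.** The three classes are strictly nested. Independent chains satisfy (5) but need not be i.i.d. For the other inclusion, take two players with binary states and $\Phi=1+\mathbf 1\{s_1=s_2\}$ in (2). Then $\nu_1^\pi(x)\propto w_1^{\pi_1}(x)(1+w_2^{\pi_2}(x))$ depends on $\pi_2$ whenever $w_2^{\pi_2}$ does, so (5) fails by Lemma 4.

## 6 Approximate Equilibria and Decentralized Learning

In this section rewards lie in $[0,1]$, and $P$ need not have product form. We use three parameters.

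- The *belief sensitivity* $\beta$ is the maximum of $\|b_i^\pi(\cdot\mid x)-b_i^{(\pi_i',\pi_{-i})}(\cdot\mid x)\|_{\rm TV}$ over $i,x,\pi,\pi_i'$. It vanishes exactly for product-form kernels.
- $H$ is one plus the largest expected hitting time between two states of a fitted kernel under a stationary policy. For independent chains, it is at most one plus the largest local cover time.
- $\tau$ is the least number $\ge1$ such that $\operatorname{sp}(h)\le\tau$ whenever $h-P^\pi h=F-\langle\nu^\pi,F\rangle$ with $F:\mathcal S\to[0,1]$. It is at most a constant times the worst-case mixing time.

The last two are finite by compactness.

**Lemma 5.**

*(a) $\nu_i^\pi(x)\ge1/H$ for all $i,x,\pi$.*

*(b) Take a fitted kernel with any rewards in $[0,1]$. Perturb each reward by at most $\xi$ and each transition row by at most $\xi$ in total variation. Then the average reward of a stationary policy changes by at most $H\xi$, under any invariant distribution of the perturbed chain. In particular, $|U_i^\pi(\pi_i')-V_i(\pi_i',\pi_{-i})|\le H\beta$.*

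*(c) $\|\nu^\pi-\nu^{\pi'}\|_{\rm TV}\le\tau\sum_k\max_y\|\pi_k(\cdot\mid y)-\pi_k'(\cdot\mid y)\|_{\rm TV}$.*

### 6.1 A Quantitative Converse

Unlike Theorem 1, the next lower bound uses a *spectator*: one additional player with a single state and no effect on transitions.

**Theorem 4.** *Every game on $P$, with or without a spectator, has a stationary $H\beta$-NE. Some game on $P$ with one spectator has no stationary $\epsilon$-NE for any $\epsilon<\beta/(512\,n\tau H^2)$.*

**Proof.** By Lemma 5(b), every self-confirming profile is an $H\beta$-NE. A spectator changes neither $H$ nor $\beta$.

For the lower bound, take $i,x,\pi_{-i}^0$ and two policies attaining $\beta>0$. Fix $\alpha\in\mathcal A_i$. One of $0,\frac12,1$ is at distance at least $\frac14$ from both policies' probabilities of playing $\alpha$ at $x$. Introduce a third policy with that probability. The triangle inequality then gives policies $\pi_i^\pm$ and a number $p$ such that $\pm(\pi_i^\pm(\alpha\mid x)-p)\ge\frac18$ and their beliefs at $x$ are at distance at least $\beta/2$.

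Choose $f$, an indicator minus a constant, with mean at least $\beta/4$ under the first belief and at most $-\beta/4$ under the second. For $F=\mathbf 1\{s_i=x\}f$, we have $\operatorname{sp}(F)\le1$ and

$$\pm\big\langle\nu^{(\pi_i^\pm,\pi_{-i}^0)},F\big\rangle\ge\beta/(4H). \tag{7}$$

The spectator chooses a sign $\zeta$ and sets $E_k\subseteq\mathcal S_k\times\mathcal A_k$ for $k\ne i$. Define

$$r_i=\tfrac12\mathbf 1\{s_i=x\}(\mathbf 1\{a_i=\alpha\}-p)(f+\zeta),\qquad r_k=\mathbf 1_{E_k}(s_k,a_k)-\sum_{a'}\pi_k^0(a'\mid s_k)\mathbf 1_{E_k}(s_k,a').$$

The spectator receives $-\frac1n\sum_{k=1}^nr_k$. All rewards lie in $[-1,1]$.

Suppose $\pi$ is an $\epsilon$-NE with $\epsilon<\beta/(256\,n\tau H^2)$. Each original player can guarantee zero, so $V_k\ge-\epsilon$ for $k=1,\dots,n$. The spectator can make $\sum_kV_k\le-D$, where

$$D=\sum_{k\ne i}\sum_y\nu_k^\pi(y)\,\|\pi_k(\cdot\mid y)-\pi_k^0(\cdot\mid y)\|_{\rm TV}.$$

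Hence $\sum_kV_k\le n\epsilon-D$, which gives $D\le2n\epsilon$ and $V_i\le(2n-1)\epsilon$.

By Lemma 5(a) and (c), replacing $\pi_{-i}^0$ by $\pi_{-i}$ changes the left side of (7) by at most $\tau HD\le\beta/(8H)$. Let player $i$ choose $\pi_i^+$ if $\mathbb E\zeta\ge0$, and $\pi_i^-$ otherwise. It earns at least $\beta/(128H)>2n\epsilon$, a contradiction. Rescaling the rewards to $[0,1]$ halves the bound. ∎

### 6.2 Learning from Local Observations

Let $S=\max_i|\mathcal S_i|$ and $A=\max_i|\mathcal A_i|$. Given $\epsilon,\gamma\in(0,1)$, set

$$N=\Big\lceil\frac{16\tau A}{\epsilon}\Big\rceil,\quad K=\Big\lceil C\,\frac{SA\log N+\log(2n/\gamma)}{\epsilon^2}\Big\rceil,\quad L=\Big\lceil C\Big(\frac{\tau SH^2N}{\epsilon}\Big)^2\log\frac{2nSAK}{\gamma}\Big\rceil .$$

Let $\mathcal N_i$ be the set of policies whose probabilities are positive multiples of $1/N$. Any policy can be rounded into $\mathcal N_i$: replace each probability $p$ by $(1+\lfloor(N-A)p\rfloor)/N$ and assign the remainder to any action. Each row moves by at most $A/N$, so Lemma 5(c) shows that the player's payoff changes by at most $(1+\tau)A/N\le\epsilon/8$.

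**Algorithm 1 (player $i$).** For blocks $k=1,\dots,K$:

1. Draw $\pi_i^k\in\mathcal N_i$ with probability proportional to $\exp\big(\sqrt{8\log|\mathcal N_i|/K}\,\sum_{l<k}\tilde U_i^l(\cdot)\big)$.
2. Play it for $L$ steps. Form the empirical MDP of the observed local transitions and rewards, filling unvisited pairs arbitrarily.
3. Let $\tilde U_i^k(\pi_i')$ be the average reward of $\pi_i'$ in this MDP, under any invariant distribution.

**Lemma 6.** *With probability at least $1-\gamma/2$, for all $i$ and $k$, the empirical MDP is within $\xi=\epsilon/(8H)$ of the fitted model at $\pi^k$, in the sense of Lemma 5(b).*

**Theorem 5.** *Algorithm 1 uses $KL=\widetilde{\mathcal O}(\tau^4H^4S^3A^3\epsilon^{-6})$ steps and no communication. With probability at least $1-\gamma$, every $i$ and every stationary $\pi_i'$ satisfy*

$$\frac1K\sum_{k=1}^K\big[V_i(\pi_i',\pi_{-i}^k)-V_i(\pi^k)\big]\le\epsilon+2H\beta .$$

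*For product-form kernels, the uniform distribution on $\pi^1,\dots,\pi^K$ is thus an $\epsilon$-coarse correlated equilibrium. Under (5), a variant achieves this with polynomial computation per player.*

**Proof.** Lemmas 5 and 6 give $|\tilde U_i^k(\pi_i')-V_i(\pi_i',\pi_{-i}^k)|\le\epsilon/8+H\beta$ for all $\pi_i'$. On every sequence of $[0,1]$-valued rewards, the exponential-weights distributions have average regret at most $\sqrt{\log|\mathcal N_i|/(2K)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This is at most $\epsilon/8$, since $|\mathcal N_i|\le N^{SA}$.

The players' draws are independent given the past. By Azuma's inequality, replacing each player's distribution by its realized draw costs at most $\epsilon/8$, simultaneously for all players with probability at least $1-\gamma/2$. Rounding the comparator costs another $\epsilon/8$. Adding these errors proves the bound.

Under (5), Lemma 4 shows that all fitted kernels of player $i$ have the same occupancy measures. Hence $V_i(\pi_i',\pi_{-i}^k)=\langle u_i^{\pi_i'},\hat r_i^{\pi^k}\rangle$. Estimate a kernel in one preliminary block, and run projected gradient ascent on its occupancy polytope with the empirical rewards as gradients. In each block, play the rounding of a policy induced by the current iterate.

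Lemma 5(b) bounds the evaluation errors as before. The polytope has diameter at most $\sqrt2$ and the gradients have norm at most $\sqrt{SA}$, so the average regret is $\mathcal O(\sqrt{SA/K})$ (Zinkevich, 2003). ∎

The joint state space enters this sample bound only through $\tau$. Unlike the method of Etesami (2026), Algorithm 1 uses blocks of a common length. Outside the class of Theorem 2, its computation is exponential in the local size $SA$.

## 7 Applications

### 7.1 Energy Users with Common Weather

It is not enough that each local chain depends only on its own state and action. Take two users with binary states and actions. Let $s_i'=1$ with probability $p(a_i)=(1+a_i)/3$, and let common weather give the two next states covariance $\eta$, where $0<|\eta|<1/9$. Under constant actions,

$$b_1(s_2=1\mid s_1=1)=p(a_2)+\eta/p(a_1).$$

This depends on $a_1$. By Theorem 1, some zero-sum rewards admit no stationary NE, however small $\eta$ is.

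### 7.2 Robots and Transmitters with Congestion

Let $R_i$ be irreducible local kernels and let $v_i:\mathcal S\to(0,1/n]$ be speeds. At each step, player $i$ alone moves according to $R_i$ with probability $v_i(s)$. With the remaining probability, nobody moves. Following Whittle (1985), call the speeds *balanced* if there is $\Phi>0$ such that $\Phi v_i$ does not depend on $s_i$, for every $i$.

Say that player $i$ *can slow down* if it has actions $\alpha_i,\alpha_i'$ and $\lambda\in(0,1)$ with $R_i(\cdot\mid x,\alpha_i')=\lambda R_i(\cdot\mid x,\alpha_i)+(1-\lambda)\delta_x$ for all $x$.

**Corollary 1.** *If the speeds are balanced, a stationary NE exists for all rewards. If every player can slow down, balance is also necessary.*

**Proof.** Let $u_k$ be occupancy measures of $R_k$. Under $\Phi\prod_ku_k$, the net flow caused by player $i$ is a multiple of the net flow of $u_i$ under $R_i$, because $\Phi v_i$ is constant in $s_i$. It therefore vanishes, and (2) holds.

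For the converse, let every player use $\alpha_k$ everywhere, and call this profile $e$. Write $P^e-I=\sum_kG_k$, where $G_k$ collects the moves of player $k$. Now let player $i$ slow down at a single state $x$.

By Theorem 1, its beliefs and fitted kernel do not change. In the fitted chain, slowing down multiplies the stationary weight of $x$ by $1/\lambda$. The new joint distribution is therefore proportional to $h\nu^e$, where $h=1+(1/\lambda-1)\mathbf 1\{s_i=x\}$. Its stationarity equation is

$$0=\nu^eG_i+h\sum_{k\ne i}\nu^eG_k=(1-h)\,(\nu^eG_i).$$

Varying $x$ gives $\nu^eG_i=0$. Thus, for each $s_{-i}$, the function $\nu^ev_i$ is proportional in $s_i$ to the stationary distribution $\mu_i$ of $R_i(\cdot\mid\cdot,\alpha_i)$. The speeds are balanced with $\Phi=\nu^e/\prod_k\mu_k$. ∎

For example, suppose a robot moves at speed $v(\ell)$ when its zone contains $\ell$ robots. The case $v(\ell)\propto1/\ell$ describes an equally shared channel. These speeds are balanced by $\Phi=\prod_z\prod_{\ell=1}^{n_z}v(\ell)^{-1}$, where $n_z$ is the population of zone $z$. Stationary equilibria therefore exist under arbitrarily strong congestion.

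Priority changes the answer. Suppose two robots share two zones, and only robot 2 is slowed when they meet. Balance would make $\Phi$ independent of $s_1$, so $v_2$ would factor into a function of $s_1$ times a function of $s_2$, which it does not. If both robots can slow down, some rewards admit no stationary NE.

## 8 Conclusion

Among irreducible dynamics on a product state space, stationary equilibria exist for all rewards exactly when the long-run behavior is that of independent chains on a common clock. Requiring stability against local memory forces the multilinear virtual game itself, and allowing deviators to remember payoffs leaves only i.i.d. states. It remains open whether coarse correlated equilibria can be learned with polynomial computation for every product-form kernel.

## A Omitted Proofs for Sections 3 and 4

### A.1 Proof of Lemma 1

Beliefs have full support. Hence every possible path of the joint chain under $(\pi_i',\pi_{-i})$ projects to a possible path of $\hat P_i^\pi$ under $\pi_i'$. This proves irreducibility.

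Summing (1) over $s_{-i}'$ shows that $\nu_i^\pi$ is stationary for $\hat P_i^\pi$ under $\pi_i$. The identity $U_i^\pi(\pi_i)=V_i(\pi)$ follows from the definition of $\hat r_i^\pi$.

The function $U_i^\pi(\pi_i')$ is jointly continuous. The correspondence $\pi\mapsto\prod_i\arg\max U_i^\pi$ therefore has a closed graph, and its values are nonempty and convex by (M2). Kakutani's theorem gives a self-confirming profile. ∎

### A.2 Proof of Lemma 2

Fix $i$ and a deterministic $d_i$. By hypothesis,

$$J(d_{-i}):=\nu^{(d_i,d_{-i})}/\nu^{(e_i,d_{-i})}$$

is a function of $s_i$ alone. If $d_{-i}$ and $d_{-i}'$ differ only for player $j$, then

$$\frac{J(d_{-i}')}{J(d_{-i})}=\frac{\nu^{(d_i,d_{-i}')}/\nu^{(d_i,d_{-i})}}{\nu^{(e_i,d_{-i}')}/\nu^{(e_i,d_{-i})}}.$$

The left side depends only on $s_i$ and the right side only on $s_j$, so both are constant. Thus every $J(d_{-i})$ is proportional to $h_i^{d_i}:=J(e_{-i})$. Changing $e$ into $d$ one player at a time gives

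$$\nu^d\propto\nu^e\prod_ih_i^{d_i}.$$

The hypothesis also gives $\hat P_i^{(d_i,e_{-i})}=\hat P_i^e=Q_i$. By Lemma 1,

$$w_i^{d_i}=\nu_i^{(d_i,e_{-i})}=\nu_i^e\,h_i^{d_i}.$$

This proves (2) for deterministic profiles. In particular, each $\Phi\prod_iu_i^{d_i}$ satisfies (1).

By (M1), every $u_i^{\pi_i}$ is a convex combination of the $u_i^{d_i}$. Since (1) is linear, $\Phi\prod_iu_i^{\pi_i}$ satisfies it too. This vector has the form $\mu(s)\prod_i\pi_i(a_i\mid s_i)$, so it is proportional to $\rho^\pi$. ∎

### A.3 Proof of Lemma 3

Each player $k\ne i,j$ earns $1$ by playing $d_k$ and less otherwise, so $\pi_k=d_k$. The bound on $\theta$ gives $B(\pi_i,0)<0<B(\pi_i,1)$. By choosing an endpoint of the edge, player $j$ can therefore make $V_i\le0$. Since $r_j=-r_i$, we get $V_i(\pi)\le0$.

By a policy with $m=0$, player $i$ earns the stationary mean of the last indicator in $r_i$. All states have positive probability, so this mean is zero if $\pi_j$ lies on the edge and positive otherwise. Both conclusions follow. ∎

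## B Omitted Proofs for Section 5

### B.1 Proof of Lemma 4

Fix $i$. For occupancy measures $(u_k)_{k\ne i}$ with state marginals $w_k$, define

$$W(s_{-i})=\prod_{k\ne i}w_k(s_k),\qquad\phi(z)=\sum_{s_{-i}}\Phi(z,s_{-i})W(s_{-i}),$$

$$M(z,\alpha,s')=\frac1{\Phi(s')}\sum_{s_{-i},a_{-i}}\Phi(z,s_{-i})\prod_{k\ne i}u_k(s_k,a_k)\,P\big(s'\mid(z,s_{-i}),(\alpha,a_{-i})\big).$$

These are multilinear in $(u_k)$, as is $\Lambda(z,\alpha,s_i'):=\sum_{s_{-i}'}M(z,\alpha,s')$. We have $b_i^\pi=\Phi W/\phi$ and $T_i^\pi=\Phi(s')M/\phi(z)$. Hence (5) is equivalent to

$$M(z,\alpha,s')=\Lambda(z,\alpha,s_i')\,W(s_{-i}'), \tag{8}$$

and when it holds,

$$\Lambda(z,\alpha,x)\,\phi(x)=\phi(z)\,\hat P_i^\pi(x\mid z,\alpha). \tag{9}$$

**Step 1: One opponent randomizes.** Fix $j\ne i$ and deterministic policies for the other opponents. The equations defining the occupancy polytope of $j$ have rank at most $|\mathcal S_j|$. A point on a one-dimensional face therefore has at most $|\mathcal S_j|+1$ positive entries. Its policy randomizes in at most one state, between two actions. By the hypothesis and continuity, (8) holds on all such faces.

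Equation (8) has degree at most two in $u_j$. A polytope of dimension at least two has at least three facets, and a polynomial of degree at most two that vanishes on three distinct hyperplanes is zero. Induction over faces gives (8) for all $u_j$.

**Step 2: All opponents randomize.** Call $j$ *active* if $w_j^{\pi_j}$ is not constant in $\pi_j$. Take $u_j,u_j'$ with $w_j\ne w_j'$, and apply Step 1 to both and to their midpoint. This gives

$$\Lambda\otimes w_j+\Lambda'\otimes w_j'=\Lambda''\otimes(w_j+w_j').$$

Distinct probability vectors are linearly independent, so $\Lambda=\Lambda'$. If $j$ is active, two policies with equal marginals can each be compared with a third. Thus $\Lambda$ does not depend on the policy of an active opponent.

At deterministic profiles, $\Lambda$ therefore depends only on the inactive opponents, while $W$ depends only on the active ones. Averaging over independent mixtures of deterministic policies preserves (8). By (M1), this proves (5) for all profiles.

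**Step 3: The normalizer.** At $e_{-i}$, formula (3) gives $\phi\equiv1$, and (9) gives $\Lambda=Q_i$. Given a deterministic $d_{-i}$, reset the inactive opponents to $e$. This leaves $\phi$ unchanged and makes $\Lambda=Q_i$. Summing (9) over $x$ yields

$$\sum_xQ_i(x\mid z,\alpha)\phi(x)=\phi(z).$$

By irreducibility, $\phi$ is constant in $z$. Multilinearity extends this to every $\pi_{-i}$. Hence $\nu_i^\pi=w_i^{\pi_i}$, and $Z(\pi)=\langle w_i^{\pi_i},\phi\rangle$ does not depend on $\pi_i$. Since $i$ was arbitrary, $Z\equiv Z(e)=1$. ∎

## C Omitted Proofs for Section 6

### C.1 Proof of Lemma 5

(a) By Lemma 1, $1/\nu_i^\pi(x)$ is the mean return time to $x$ in the fitted chain, which is at most $H$.

(b) Under the given policy, let $R$, $g$ and $U$ be the transition matrix, reward vector and average reward. Let $h$ solve $h-Rh=g-U$. The difference $h(x)-h(y)$ is the expected sum of $g-U$ before the chain started at $x$ hits $y$. Hence $\operatorname{sp}(h)\le H-1$.

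If $w'$ is invariant for the perturbed chain $(R',g')$, then

$$|\langle w',g'\rangle-U|=|\langle w',g'-g+(R'-R)h\rangle|\le\xi+(H-1)\xi .$$

For the last assertion, note that the fitted models at $\pi$ and $(\pi_i',\pi_{-i})$ are within $\beta$ of each other, and apply Lemma 1.

(c) For $F$ and $h$ as in the definition of $\tau$,

$$\langle\nu^{\pi'}-\nu^\pi,F\rangle=\langle\nu^{\pi'},(P^{\pi'}-P^\pi)h\rangle .$$

Corresponding rows of the two matrices differ in total variation by at most the sum in the statement. ∎

### C.2 Proof of Lemma 6

Condition on a block's profile $\pi$ and initial state. For $G(s,a,s')\in[0,1]$, let $F(s)$ be its conditional mean, and let $h-P^\pi h=F-\langle\nu^\pi,F\rangle$. The variables

$$G(s^t,a^t,s^{t+1})-\langle\nu^\pi,F\rangle+h(s^{t+1})-h(s^t)$$

are martingale differences bounded by $1+\tau$. By Azuma's inequality, with probability at least $1-p$ the block average of $G$ is within $\tau/L+(1+\tau)\sqrt{2\log(2/p)/L}$ of its stationary mean.

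Apply this to the indicators of all local transitions and to the functions $r_i\mathbf 1\{(s_i,a_i)=(x,\alpha)\}$. There are at most $2nS^2AK$ such averages over all blocks. By the choice of $L$, with probability at least $1-\gamma/2$ each has error at most $\Delta:=\xi/(4SHN)$.

By Lemma 5(a), every local state–action pair has stationary frequency at least $1/(HN)$. After normalization, each empirical transition row and mean reward therefore has error at most $2S\Delta HN\le\xi$. ∎
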